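# Vanish or explode: the price of long-term memory in bounded, noisy recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Many recurrent architectures are designed so that gradients neither vanish nor explode. We prove that, in the sense of mean and variance, no design achieves this once the state update is bounded and noisy. Suppose the update is Lipschitz with values in a ball of radius $R$, and the loss is Lipschitz and bounded by one. Suppose each step adds independent noise with Fisher information at most $\sigma^{-2}$ in every direction, such as Gaussian noise of standard deviation $\sigma$. Put $\tau=N\sigma^2/(R^2+\sigma^2)$. Then, in units of $1/\sigma$, the gradient backpropagated through $N$ steps has mean at most $e^{-\tau/24}$ or root mean square at least $e^{\tau/24}$. This holds in every dimension and for all weights. For Gaussian noise we show that remembering one bit makes every gradient moment of order above one grow exponentially in $\tau$. We find the optimal exponent when a small change of gain is allowed. The results concern moments: we also construct a network with memory whose gradient is accurate outside a rare event.

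## 1 Introduction

Learning long-term dependencies by backpropagation is hard because gradients tend to vanish or explode (Bengio et al., 1994; Pascanu et al., 2013). Gates (Hochreiter and Schmidhuber, 1997) and unitary weights (Arjovsky et al., 2016) aim for the region between these two failures. Miller and Hardt (2019) take the opposite route. They study contractive networks and show that a finite input window can replace them.

Ribeiro et al. (2020) examine these approaches through attractors and the smoothness of the cost. They observe that memory stored in attractors requires non-contractive dynamics. For such dynamics, their upper bounds on the derivatives of the cost can grow exponentially with the sequence length. This suggests a conflict between robust memory and smoothness, but upper bounds cannot establish one. A network might expand in a few places, contract elsewhere, and keep its gradients moderate on average. It might also store information without any attractor.

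We prove that the conflict is real for every bounded Lipschitz network with additive noise of finite Fisher information. If the expected gradient at lag $N$ is not exponentially small, its backpropagation estimate has exponentially large variance (Theorem 1). The rate depends only on the ratio of noise to amplitude. We assume no hyperbolicity, stationarity or attractor, and the size of the Lipschitz constant plays no role.

For Gaussian noise, an exact identity shows that an exponentially unlikely event accounts for the expected gradient, up to an exponentially small error (Theorem 2). This gives lower bounds that complement the upper bounds of Ribeiro et al. (Theorem 3). It also gives a finite-window approximation of the expected output in which contractivity is replaced by a bound on gradient moments (Corollary 1).

## 2 Noisy recurrent neural networks

We consider systems on $\mathbb R^d$ of the form

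$$
x_0=z+\xi_0,\qquad x_t=f_t(x_{t-1})+\xi_t,\quad t\ge1. \tag{1}
$$

Here $f_t(x)=f(x,u_t;\theta)$ absorbs the input and the weights, both of which are arbitrary. The vector $z$ carries the distant past. In a sequence classification task, it is the trainable embedding of the symbol to be remembered. The cost of one run is $\ell(x_N)$, and the expected cost is $V(z)=\mathbb E\,\ell(x_N)$.

**Assumption 1 (bounded network).** The maps $f_t$ and $\ell$ are Lipschitz, with arbitrary finite constants. Moreover, $\|f_t\|\le R$ and $|\ell|\le1$.

**Assumption 2 (noise).** The $\xi_t$ are independent, with a density $p\in W^{1,1}(\mathbb R^d)$. The score $\psi=-\nabla p/p$ satisfies

$$
\mathbb E\,(v\cdot\psi(\xi_t))^2\le\|v\|^2/\sigma^2\qquad\text{for all }v.
$$

By *Gaussian noise* we mean $\xi_t\sim\mathcal N(0,\sigma^2I)$. It satisfies Assumption 2, as does Laplace noise with independent coordinates of scale $\sigma$. Assumption 1 covers vanilla, orthogonal, gated and stacked networks whose state is squashed or clipped.

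**Remark (noise from the data).** The network itself can be deterministic. The preactivation of a vanilla network obeys $x_t=W\tanh(x_{t-1})+b+Uu_t$. Suppose the $u_t$ are independent standard Gaussian distractors, unrelated to the target, and $UU^\top\succeq\sigma^2I$. Then $\xi_t=b+Uu_t$ satisfies Assumption 2.

Backpropagation computes the derivative of $\ell(x_N)$ with respect to $z$:

$$
G=Df_1(x_0)^\top\cdots Df_N(x_{N-1})^\top\nabla\ell(x_N). \tag{2}
$$

Every $x_t$ has a density, so these derivatives exist almost surely. The likelihood-ratio estimator (Williams, 1992) is

$$
H=\ell(x_N)\,\psi(\xi_0).
$$

Both have mean $\nabla V(z)$. Throughout, $\|Y\|_q=(\mathbb E\|Y\|^q)^{1/q}$, $y_+=\max(y,0)$, and

$$
\rho=R/\sigma,\qquad \tau=N/(1+\rho^2).
$$

## 3 Information in a noisy network

### 3.1 Long-term memory

We measure memory by its effect on the output, so that the definition covers every storage mechanism.

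**Definition 1 (memory).** The network *distinguishes $z$ from $z'$ after $N$ steps with margin $\Delta>0$* if $|V(z)-V(z')|\ge\Delta$.

For example, suppose $\ell(x_N)$ equals $-1$ from $z$ and $+1$ from $z'$, each with probability at least $1-\eta$. Then the margin is at least $2-4\eta$.

Gaussian noise eventually erases the memory of any bounded network (Maass and Sontag, 1999), but this can take very long. A scalar map that sends $x\ge R/2$ to $R$ and $x\le-R/2$ to $-R$ loses its bit with probability at most $e^{-\rho^2/8}$ per step. Attractors therefore allow lifetimes exponential in $\rho^2$. We will see that moderate gradients allow lifetimes of only about $\rho^2$.

### 3.2 Capacity

Ribeiro et al. (2020) relate the entropy of the state to the one-step Lipschitz constant. With noise, we can bound the information about the past in terms of the growth over the whole sequence.

**Proposition 1 (capacity).** *Let Assumption 1 hold with Gaussian noise. Let $z$ be random and independent of the noise, with $\|z\|\le R$. Suppose $L\ge1$ and*

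$$
\|Df_{N+1}(y_N)\cdots Df_1(y_0)\|\le L
$$

*for almost all $(y_0,\dots,y_N)$. Then the mutual information satisfies*

$$
I(z;x_{N+1})\le\frac{\rho^2}{2N}\Big(1+\log^2(L\sqrt N)\Big).
$$

*If $\rho^2\ge300N$, some network with $L=1$ retains at least $0.08\lfloor\rho^2/(300N)\rfloor$ nats.*

*Proof.* See Section B.1.

For $d$ units of amplitude one we have $\rho^2=d/\sigma^2$. If $L$ is polynomial in $N$, the information per unit is thus $O(\log^2N/(\sigma^2N))$ at every width. This bound uses the worst gradient over all trajectories. The main results below use only moments under the network's own noise.

## 4 Smoothness of the cost function

### 4.1 Example: worst-case disturbances

A deterministic problem shows the mechanism. Let $f_t$ and $\ell$ be continuously differentiable. Suppose the outputs from $z$ and $z'$ differ by at least $\Delta$ whatever disturbances of norm at most $\delta<R$ act on the two runs.

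Replacing every $f_t$ by $\gamma f_t$ will be called *applying the gain $\gamma$*. The gain $\gamma=1-\delta/R$ amounts to an admissible disturbance, so it preserves the margin. It also multiplies the product (2) by $\gamma^N$. By the mean value theorem, some admissible trajectory satisfies

$$
\|G\|\ge\frac{\Delta}{\|z-z'\|}\,(1-\delta/R)^{-N}.
$$

This argument fails for random noise. Over a long sequence, a change of gain is statistically detectable, and a network that works under typical noise may stop working after the change. We overcome this by allowing complex gains.

### 4.2 Theoretical results

**Theorem 1 (vanish or explode).** *Let Assumptions 1 and 2 hold. Fix $z$ and a unit vector $v$, and put $G_v=v\cdot G$. If $\mathbb EG_v\neq0$, then $\alpha=-\log(\sigma|\mathbb EG_v|)$ is nonnegative and*

$$
\|G_v\|_2\ \ge\ |\mathbb EG_v|\,\exp\Big\{\big(\tfrac12\sqrt\tau-\sqrt\alpha\big)_+^2\Big\}. \tag{3}
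$$

*In every case, at least one of the following holds:*

$$
\sigma|\mathbb EG_v|\le e^{-\tau/24},\qquad\qquad \sigma\|G_v\|_2\ge e^{\tau/24}.
$$

*Proof.* See Section B.2.

Suppose the true gradient decays subexponentially, so that $\alpha=o(\tau)$. Then averaging backpropagated gradients needs at least $e^{\tau/2-o(\tau)}$ independent runs to reach a fixed relative mean-square error. The likelihood-ratio estimator needs only $e^{o(\tau)}$ runs, since $\|v\cdot H\|_2\le1/\sigma$.

**Remark (shared weights).** The derivative with respect to a weight is a sum over lags. Conditionally on the earlier trajectory, the term at lag $N$ is $v\cdot G$, where $v$ is the derivative of the transition with respect to that weight. After normalizing $v$, Theorem 1 applies to this term. The term is also the difference of two consecutive truncations of backpropagation, so one of them has at least half its $L^2$ norm.

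For Gaussian noise we can locate the expected gradient.

**Theorem 2 (where the gradient comes from).** *Let Assumption 1 hold with Gaussian noise. There is a random variable $S\sim\mathcal N(0,N\rho^2)$, defined in (10), such that*

$$
\mathbb E[G\,g(S)]=\mathbb E[H\,g(S-\Gamma)] \tag{4}
$$

*for every bounded measurable $g$. Here $\Gamma$ is an independent Gamma variable of shape $N$ and scale one. For each $b\in[0,1]$, the event $A=\{S\le-bN\}$ satisfies*

$$
\mathbb P(A)\le e^{-b^2\tau/2},\qquad
\sigma\big\|\nabla V(z)-\mathbb E[G\mathbf 1_A]\big\|\le e^{-(1-b)^2\tau/2}. \tag{5}
$$

*Proof.* See Section B.3.

The variable $S$ measures how much the noise has pushed the state outward. By (4), whatever $H$ collects at typical values of $S$, backpropagation collects near $S=-N$. That value lies about $\sqrt N/\rho$ standard deviations from the mean.

We now turn to memory. For a fixed noise sequence, let $\mathcal L(s)$ be the cost of the run with embedding $z+s(z'-z)$. Define

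$$
\Lambda_q=\Big(\mathbb E\int_0^1|\mathcal L'(s)|^q\,ds\Big)^{1/q}.
$$

Let $\Lambda_q(\gamma)$ be the same quantity after applying the gain $\gamma$.

**Theorem 3 (memory forces explosion).** *Let Assumption 1 hold with Gaussian noise. Suppose the network distinguishes $z$ from $z'$ after $N$ steps with margin $\Delta$. For every $q>1$:*

1. *At the given weights,*
$$
\Lambda_q\ge\frac\Delta2\exp\Big\{\frac{q-1}{2q}\Big(\sqrt\tau-\sqrt{2\log(4/\Delta)}\Big)_+^2\Big\}.
$$
2. *With $\varepsilon=(q-1)/(\rho^2+q-1)$,*
$$
\Lambda_q(1+\varepsilon)\ge\Delta\exp\Big\{\frac{(q-1)N}{2(\rho^2+q-1)}\Big\}.
$$

*Proof.* See Section B.4.

**Remark (Lipschitz constant and curvature).** Let $L_1$ and $L_2$ be the Lipschitz constants of $\mathcal L$ and $\mathcal L'$ on $[0,1]$. These are the two measures of smoothness used by Ribeiro et al. (2020). When $L_2$ is finite, Taylor's formula gives $L_1\le2/h+hL_2/2$ for $0<h\le1/2$. Taking $h=4/L_1$ when $L_1\ge8$ shows that $L_1^2\le4L_2+64$. For a fixed margin and $\tau\to\infty$, part 1 therefore gives

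$$
\mathbb EL_1^2\ge e^{\tau/2-O(\sqrt\tau)},\qquad \mathbb EL_2\ge e^{\tau/2-O(\sqrt\tau)}.
$$

**Corollary 1 (finite window without contractivity).** *Let Assumption 1 hold with Gaussian noise. Suppose $\|G\|_2\le M$ whenever $\|z\|\le R$. Then, for all $z,z'$ in that ball,*

$$
|V(z)-V(z')|\le2RMe^{-\tau/9}+2e^{-\tau/18}.
$$

*Proof.* See Section B.4.

In a longer sequence, all earlier inputs act through a vector $z$ in this ball. If $M$ grows subexponentially with $N$, the expected output is therefore exponentially close to a function of the last $N$ inputs.

## 5 Two networks at the limit

Both examples are time-invariant and use Gaussian noise with

$$
R=1,\qquad\sigma=n^{-3},\qquad N=n^7, \tag{6}
$$

where $n$ is a large integer. Thus $\tau=n-o(1)$. Each stores a number as a position on a long curve folded into the unit ball, following the geometric view of modulation in Shannon (1949).

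### 5.1 A helix attains the exponent

**Proposition 2.** *Fix $q>1$. For all large $n$, there is a network on $\mathbb R^3$ satisfying Assumption 1 and (6) with these properties:*

1. *It distinguishes two points of the unit ball after $N$ steps with margin $2-20/n$.*
2. *For every $z$ and every gain in $[1,1+(q-1)n^{-6}]$,*
$$
\|G\|_q\le C_q\,n^2e^{(q-1)n/2}.
$$

*Proof.* See Section C.1.

The exponent in part 2 of Theorem 3 is therefore optimal for every $q$. The exponent in part 1 is optimal within a factor $q$, which tends to one as $q\downarrow1$. The leading exponent $\tau/4$ in (3) is optimal within a factor two.

### 5.2 A staircase hides the explosion

**Proposition 3.** *For all large $n$, there is a network on $\mathbb R^2$ satisfying Assumption 1 and (6) that distinguishes two points after $N$ steps with margin $1-o(1)$. At either point, with $v$ the first coordinate vector,*

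$$
\mathbb EG_v=\frac1n+O(n^{-2}),\qquad
\mathbb P\Big(G_v=\frac1n\Big)=1-O(n^{-10}).
$$

*Proof.* See Section C.2.

Theorem 1 gives $\|G_v\|_2\ge e^{n/4-o(n)}$ for this network. Yet clipping $G_v$ to $[-1,1]$ yields an estimator whose relative mean-square error tends to zero. Under our assumptions, then, no analogue of Theorem 1 holds for typical samples. Clipping can remove an exponential cost that no choice of architecture removes.

## 6 Discussion

For bounded networks with additive noise, vanishing and exploding gradients are two sides of one inequality. An architecture can keep the expected gradient alive far beyond $1+\rho^2$ steps, or keep the variance of backpropagation moderate, but it cannot do both.

Noise and boundedness are both needed. Without noise, the clipped identity stores a number forever and has derivative one. Without boundedness, take the Gaussian random walk $f_t(x)=x$, and let $\ell$ be $x/(\sigma\sqrt N)$ clipped to $[-1,1]$. Then $\sigma|\mathbb EG|$ and $\sigma\|G\|_2$ are both of order $N^{-1/2}$.

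The horizon $\rho^2$ can be very long for a wide or precise network, and Theorems 1–3 say little before it. Proposition 1 applies earlier, under its stronger hypothesis.

We leave two questions open. One is the factor $q$ between the lower and upper exponents at fixed weights. The other is whether, for most noise sequences, the cost must have an exponentially steep wall somewhere between $z$ and $z'$.

## 7 Related work

The closest earlier result is that of Bengio et al. (1994). They show that gradients vanish along trajectories that stay in the contracting region around a hyperbolic attractor. Their argument concerns that storage mechanism, and gives no lower bound on gradient moments. Mikhaeil et al. (2022) derive explosion from chaos. Zucchet and Orvieto (2024) show that sensitivity to the weights grows with memory in linear networks. Wang et al. (2024) and Song (2026) limit what stable recurrent models can approximate. Our lower bounds assume neither stability nor a particular type of dynamics.

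Memory under noise and limited dynamic range is studied by Ganguli et al. (2008). Polyanskiy and Wu (2016) bound the information surviving a chain of arbitrary power-constrained processors. They impose no derivative constraint, so the long-lived attractors of Section 3.1 are allowed.

Parmas et al. (2018), Metz et al. (2021) and Suh et al. (2022) exhibit chaotic or stiff systems where backpropagation has far larger variance than likelihood-ratio estimation. Theorem 1 shows that this happens in every system satisfying our assumptions whenever the long-range gradient is not exponentially small.

Trading a derivative for a noise weight is the idea behind the Bismut–Elworthy–Li formula (Elworthy and Li, 1994). Applied to (1), it bounds $\|\nabla V\|$ by the largest $L^2$ norm of the intermediate Jacobians divided by $\sigma\sqrt N$. This forces only polynomial growth. Elworthy and Rosenberg (1996) give topological obstructions to the decay of derivative moments in stochastic flows.

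The proof of Proposition 1 uses coupling by change of measure (Arnaudon et al., 2006). Bounding growth from below by complexifying a parameter is in the spirit of Herman (1983). The helix calculation is a discrete version of the one for gradient flows on the circle (Baxendale, 1986). To our knowledge, the identities (4) and (7) and the resulting exponential bounds are new.

# Supplementary material

## A Computing the derivatives

Put $s_t=f_t(x_{t-1})\cdot\psi(\xi_t)$. Since $\int\nabla p=0$, Assumptions 1 and 2 give

$$
\mathbb E[s_t\mid\xi_0,\dots,\xi_{t-1}]=0,\qquad
\mathbb E[s_t^2\mid\xi_0,\dots,\xi_{t-1}]\le\rho^2.
$$

**Lemma 1.** *Under Assumptions 1 and 2, for every $a\in\mathbb C$,*

$$
\mathbb E\Big[G\prod_{t=1}^N(1+a+as_t)\Big]
=\mathbb E\Big[H\prod_{t=1}^N(1+as_t)\Big]. \tag{7}
$$

*At $a=0$, both sides equal $\nabla V(z)$.*

*Proof.* For bounded measurable $h$, let $Kh(y)=\mathbb E\,h(y+\xi)$. Since $p\in W^{1,1}$, the function $Kh$ is continuously differentiable, with bounded gradient

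$$
\nabla Kh(y)=\mathbb E[h(y+\xi)\psi(\xi)]. \tag{8}
$$

If $h$ is also Lipschitz, then $\nabla Kh=K\nabla h$. Applying (8) to the components of $\nabla h$ shows that $Kh$ has bounded continuous second derivatives.

For such $h$, define

$$
K_ah(y)=\mathbb E\big[h(y+\xi)(1+a\,y\cdot\psi(\xi))\big]=Kh(y)+a\,y\cdot\nabla Kh(y).
$$

Differentiating, and using the symmetry of the Hessian, gives

$$
\begin{aligned}
\nabla K_ah(y)&=(1+a)\nabla Kh(y)+a\nabla^2Kh(y)\,y\\
&=\mathbb E\big[\nabla h(y+\xi)\,(1+a+a\,y\cdot\psi(\xi))\big].
\end{aligned} \tag{9}
$$

Set $h_N=\ell$ and $h_{t-1}=(K_ah_t)\circ f_t$. Each $h_t$ is bounded and Lipschitz, because each $f_t$ is. We compute $\nabla Kh_0(z)$ in two ways.

First, it equals $\mathbb E\nabla h_0(x_0)$. Applying the chain rule and (9) at each step turns this into the left side of (7). The chain rule is valid almost surely because each state has a density.

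Second, by (8) it equals $\mathbb E[h_0(x_0)\psi(\xi_0)]$. Expanding the definition of $h_0$ turns this into the right side of (7).

Finally, $Kh_0=V$ when $a=0$. ∎

## B Proofs

### B.1 Proof of Proposition 1

Let $\gamma=(L\sqrt N)^{-1/N}\le1$. Fix $z$, and let $P_z$ be the law of $(x_0,\dots,x_{N+1})$. Given a path, define residuals and a second trajectory by

$$
\begin{aligned}
r_0&=x_0-z,& r_t&=x_t-\gamma f_t(x_{t-1}),\\
y_0&=r_0,& y_t&=\gamma f_t(y_{t-1})+r_t,
\end{aligned}
$$

for $1\le t\le N$. Let $Q_z$ be the path law under which $r_0,\dots,r_N$ and $x_{N+1}-f_{N+1}(y_N)$ are independent $\mathcal N(0,\sigma^2I)$. Under $Q_z$, the law of $x_{N+1}$ does not depend on $z$. By the variational formula for mutual information and data processing,

$$
I(z;x_{N+1})\le\sup_{\|z\|\le R}\mathrm{KL}(P_z\,\|\,Q_z).
$$

The sequences $x_t$ and $y_t$ are runs of the network with gain $\gamma$ and the same residuals, with embeddings $z$ and $0$. Interpolate through the embeddings $sz$, for $0\le s\le1$. Under $Q_z$, each interpolating path has a density. By Fubini's theorem, the assumed Jacobian bound holds almost surely for almost every $s$. Hence

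$$
\|f_{N+1}(x_N)-f_{N+1}(y_N)\|\le\gamma^NLR=R/\sqrt N.
$$

This also holds $P_z$-almost surely, since the two laws are equivalent. The chain rule for relative entropy gives

$$
\mathrm{KL}(P_z\,\|\,Q_z)\le\frac{N(1-\gamma)^2\rho^2}2+\frac{\rho^2}{2N}.
$$

The upper bound follows from $1-\gamma\le\log(L\sqrt N)/N$.

For the lower bound, let $d=\lfloor\rho^2/(300N)\rfloor$, and let $f_t$ be the projection onto the ball of radius $R$. Take $z$ uniform on $\{\pm\sigma\sqrt N\}^d$. The unprojected walk has $\mathbb E\|x_N\|^2=d\sigma^2(2N+1)\le R^2/100$. By Doob's inequality, it stays in the ball through time $N$ with probability at least $0.99$.

At time $N+1$, each coordinate of that walk has its initial sign with probability at least $\mathbb P(\mathcal N(0,1)<1/\sqrt3)>0.71$. Each of the $d$ independent bits can therefore be recovered from the network with probability at least $0.7$. By Fano's inequality, each contributes at least $0.08$ nats. ∎

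### B.2 Proof of Theorem 1

Put $m=\sigma\|G_v\|_2$. For $w\in\mathbb C$, let $\Phi(w)$ be $\sigma$ times the $v$-component of (7) at $a=w/(1+\rho^2)$. Thus $\Phi$ is a polynomial and $\Phi(0)=\sigma\mathbb EG_v$.

Conditionally on the past, the second moments of $|1+as_t|$ and $|1+a+as_t|$ are at most

$$
1+|a|^2\rho^2\qquad\text{and}\qquad1+2\operatorname{Re}a+|a|^2(1+\rho^2),
$$

respectively. Apply Cauchy–Schwarz to each side of (7), and use $\sigma\|v\cdot H\|_2\le1$ and $1+y\le e^y$. This gives

$$
|\Phi(w)|\le e^{\tau|w|^2/2}\min\{1,\ me^{\tau\operatorname{Re}w}\}.
$$

In particular $|\Phi(0)|\le1$, so $\alpha\ge0$.

Let $F(w)=\Phi(w)e^{\tau w^2/2}$. Since $|w|^2+\operatorname{Re}(w^2)=2(\operatorname{Re}w)^2$,

$$
|F(w)|\le e^{\tau(\operatorname{Re}w)^2}\min\{1,\ me^{\tau\operatorname{Re}w}\}.
$$

So $F$ is entire and bounded on every vertical strip. For $r,r'>0$, apply Hadamard's three-lines theorem on $-r\le\operatorname{Re}w\le r'$. Using the second bound on the left edge and the first on the right edge,

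$$
-(r+r')\alpha\le r'(\log m-\tau r+\tau r^2)+r\tau r'^2.
$$

Equivalently,

$$
\log m\ge\tau r(1-r-r')-\alpha(1+r/r').
$$

If $0<\alpha<\tau/4$, choose $r'=\sqrt{\alpha/\tau}$ and $r=1/2-r'$. Then

$$
\log m\ge\frac\tau4-\sqrt{\alpha\tau}=\Big(\frac{\sqrt\tau}2-\sqrt\alpha\Big)^2-\alpha,
$$

which is (3). If $\alpha=0$, take $r=1/2$ and let $r'\downarrow0$. If $\alpha\ge\tau/4$, then (3) is Jensen's inequality.

Finally, if the first alternative fails, then $\alpha<\tau/24$. In that case $\log m\ge\tau(1/4-1/\sqrt{24})>\tau/24$. ∎

### B.3 Proof of Theorem 2

Let $\eta_1,\dots,\eta_N$ be standard Gaussian variables, independent of each other and of the noise. Define

$$
c_t=\sqrt{\rho^2-\|f_t(x_{t-1})\|^2/\sigma^2},\qquad
S=\sum_{t=1}^N\Big(\frac{f_t(x_{t-1})\cdot\xi_t}{\sigma^2}+c_t\eta_t\Big). \tag{10}
$$

Conditionally on the past, each summand is $\mathcal N(0,\rho^2)$. Hence $S\sim\mathcal N(0,N\rho^2)$, and $S$ is independent of $\xi_0$.

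For real $a$, reweight the probability by $\exp(aS-a^2N\rho^2/2)$. This leaves the law of $\xi_0$ unchanged and shifts the conditional mean of $\xi_t$ to $af_t(x_{t-1})$. Under the new law, the path is a run of the network with gain $1+a$.

As functions of the path, the two gradient estimators of that network are $(1+a)^NG$ and $H$. They have the same mean, by the last statement of Lemma 1 applied to that network. Therefore

$$
(1+a)^N\,\mathbb E[Ge^{aS}]=\mathbb E[He^{aS}].
$$

Both sides are entire in $a$, because $G$ is bounded and $H$ and $S$ have Gaussian tails. So the identity holds at $a=iy$ for every real $y$. Since $\mathbb Ee^{-iy\Gamma}=(1+iy)^{-N}$,

$$
\mathbb E[Ge^{iyS}]=\mathbb E[He^{iy(S-\Gamma)}].
$$

Finite signed measures are determined by their Fourier transforms. Applying this to each component proves (4).

The Gaussian tail bound gives $\mathbb P(A)\le e^{-b^2N/(2\rho^2)}\le e^{-b^2\tau/2}$. Put $B=\{S-\Gamma>-bN\}$. For $a\ge0$,

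$$
\log\mathbb Ee^{a(S-\Gamma+N)}=N\Big(\frac{a^2\rho^2}2+a-\log(1+a)\Big)\le\frac{Na^2(1+\rho^2)}2.
$$

Chernoff's bound gives $\mathbb P(B)\le e^{-(1-b)^2\tau/2}$.

Take $g=\mathbf 1_{(-bN,\infty)}$ in (4). Then

$$
\nabla V(z)=\mathbb E[G\mathbf 1_A]+\mathbb E[H\mathbf 1_B]. \tag{11}
$$

The event $B$ is independent of $\xi_0$. Thus, for every unit vector $v$,

$$
|\mathbb E[v\cdot H\,\mathbf 1_B]|\le\sigma^{-2}\,\mathbb E|v\cdot\xi_0|\;\mathbb P(B)\le\mathbb P(B)/\sigma.
$$

This proves (5). ∎

### B.4 Proof of Theorem 3 and Corollary 1

The conditional expectation $\mathbb E[\ell(x_N)\mathbf 1_B\mid x_0]$ is a bounded function of $x_0$ that does not otherwise depend on $z$. By (8), the last term of (11) is the gradient of the function $z\mapsto\mathbb E[\ell(x_N)\mathbf 1_B]$. This function has absolute value at most $\mathbb P(B)$.

Integrate (11) along the segment from $z$ to $z'$. Hölder's inequality, applied jointly in $s$ and the noise, gives

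$$
|V(z')-V(z)|\le\Lambda_q\,e^{-(1-1/q)b^2\tau/2}+2e^{-(1-b)^2\tau/2}. \tag{12}
$$

*Corollary 1.* Take $q=2$ and $b=2/3$ in (12), and use $\Lambda_2\le2RM$.

*Part 1 of Theorem 3.* If $\tau\le2\log(4/\Delta)$, the claim follows from $\Lambda_q\ge\Delta$. Otherwise, choose $b=1-\sqrt{2\log(4/\Delta)/\tau}$. The last term of (12) then equals $\Delta/2$, and rearranging gives the claim.

*Part 2 of Theorem 3.* Let $W$ be the density of the original path law with respect to the path law at gain $1+\varepsilon$. At each step, the conditional means differ by at most $\varepsilon R$. Put $q'=q/(q-1)$. The Gaussian moment formula, applied one step at a time, gives

$$
\|W\|_{q'}\le\exp\Big\{\frac{N\varepsilon^2\rho^2}{2(q-1)}\Big\},
$$

where the norm is taken at gain $1+\varepsilon$. Along a given path, the gain multiplies the derivative by $(1+\varepsilon)^N$. Hölder's inequality therefore yields

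$$
\Delta\le\mathbb E\int_0^1|\mathcal L'(s)|\,ds
\le(1+\varepsilon)^{-N}\Lambda_q(1+\varepsilon)\exp\Big\{\frac{N\varepsilon^2\rho^2}{2(q-1)}\Big\}.
$$

For the stated $\varepsilon$,

$$
\log(1+\varepsilon)-\frac{\varepsilon^2\rho^2}{2(q-1)}
\ge\varepsilon-\frac{\varepsilon^2}2\Big(1+\frac{\rho^2}{q-1}\Big)=\frac\varepsilon2.
$$

Hence $\Lambda_q(1+\varepsilon)\ge\Delta e^{N\varepsilon/2}$. ∎

## C The two examples

Write $[y]_k$ for $y$ clipped to $[-k,k]$. Both networks have the form

$$
f(x)=c\big([\varphi(x)]_{2n}\big),
$$

where $c$ is a curve in the unit ball and $\varphi$ reads off a position on it.

### C.1 Proof of Proposition 2

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put $r=(1-4/n^2)^{1/2}$ and

$$
c(\omega)=(re^{i\omega},\ \omega/n^2),\qquad|\omega|\le2n.
$$

Fix a smooth, compactly supported function $\chi:\mathbb C\to\mathbb R$ that equals $\arg w$ when $1/2\le|w|\le2$ and $|\arg w|\le1$. Define

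$$
\varphi(w,y)=n^2y+\chi(we^{-in^2y}),\qquad\ell=[\varphi]_1.
$$

Then $\|\nabla\varphi\|\le Cn^2$, and Assumption 1 holds.

Call a noise vector $\xi=(\xi^{\mathbb C},\xi^{\mathbb R})$ *small* if $\|\xi\|\le1/(2n^2)$. This fails with probability $O(e^{-n^2/10})$. For small $\xi$, large $n$, and any gain $\gamma$ in the stated range, substitution gives

$$
\varphi(\gamma c(\omega)+\xi)=\omega+\arg(1+\zeta),\qquad
\zeta=\frac{e^{-i\omega}\xi^{\mathbb C}}{\gamma r}. \tag{13}
$$

*Memory.* Take $\gamma=1$ and start from $z=c(\pm n)$. While the noise is small and no clipping occurs, the position $\varphi(x_t)$ has symmetric increments of variance $(1+o(1))\sigma^2$. Their total variance is $(1+o(1))n$. By Kolmogorov's inequality, the position stays within $n/2$ of $\pm n$ with probability at least $1-5/n$. On this event $\ell(x_N)=\pm1$, so the margin is at least $2-20/n$.

*Gradient.* Let $\omega_t=[\varphi(x_t)]_{2n}$ and $m_t=\nabla\varphi(x_t)\cdot\gamma c'(\omega_{t-1})$. Clipping does not increase derivatives, so

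$$
\|G\|\le Cn^2\prod_{t=1}^N|m_t|.
$$

We always have $|m_t|\le Cn^2$. For small noise, differentiating (13) in $\omega$ gives $m_t=\operatorname{Re}\frac1{1+\zeta}$. Hence

$$
|m_t|^q=1-q\operatorname{Re}\zeta+q\operatorname{Re}(\zeta^2)+\frac{q(q-1)}2(\operatorname{Re}\zeta)^2+O_q(|\zeta|^3).
$$

On the event that the noise is small, the law of $\zeta$ is rotation invariant. The second and third terms therefore have mean zero, and

$$
\mathbb E[|m_t|^q\mid\text{past}]\le1+\frac{q(q-1)\sigma^2}{2r^2}+O_q(\sigma^3).
$$

The last term also absorbs the contribution of noise that is not small. Multiply these bounds over $t$. Since $N\sigma^2/r^2=n+O(1/n)$ and $N\sigma^3=n^{-2}$, the claim follows. ∎

### C.2 Proof of Proposition 3

Let $\delta=n^{-20}$. Let $F$ equal the floor function at distance at least $\delta$ from the integers, with linear interpolation in the gaps. Define

$$
c(\omega)=\Big(\frac{\omega-F(\omega)}2,\ \frac{F(\omega)}{4n}\Big),\qquad
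\varphi(x)=2x^{(1)}+F\big(4nx^{(2)}+\tfrac12\big),\qquad
\ell=\Big[\frac\varphi{2n}\Big]_1.
$$

Assumption 1 holds. Start from $z=(1/4,\pm1/4)$, and put

$$
W_t=\pm n+\tfrac12+2\sum_{j=0}^t\xi_j^{(1)}.
$$

Let $E$ be the event that, for every $t\le N$,

$$
|\xi_t^{(2)}|\le\frac1{16n},\qquad|W_t|<2n,\qquad\operatorname{dist}(W_t,\mathbb Z)>\delta.
$$

The first two conditions fail with probability exponentially small in $n$, by Gaussian tail and maximal inequalities. Modulo one, each $W_t$ has density $O(1/\sigma)$. The third condition therefore fails with probability $O(N\delta/\sigma)=O(n^{-10})$.

On $E$, induction gives $\varphi(x_t)=W_t$, and every occurrence of $F$ is locally constant. Thus $\ell(x_N)=W_N/(2n)$ and $G_v=1/n$. It follows that $V(z)=\pm1/2+o(1)$, which gives the margin.

By Lemma 1,

$$
\mathbb EG_v=\sigma^{-2}\,\mathbb E\big[\ell(x_N)\xi_0^{(1)}\big].
$$

Replacing $\ell(x_N)$ by $W_N/(2n)$ gives exactly $1/n$. These two variables agree on $E$ and have bounded fourth moments. By Hölder's inequality, the error from the replacement is $O(\sigma^{-1}\mathbb P(E^c)^{1/2})=O(n^{-2})$. ∎
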